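\documentclass[12pt, reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\im}{\operatorname{Im}}
\def\P{{\mathbb P}}

\begin{document}

\title{The cost of symmetrizing a random variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetrizer of a random variable $X$ is an independent random variable $Y$ for which $X+Y$ is symmetric about zero. The least variance or entropy of a symmetrizer measures the asymmetry of $X$. These quantities have been computed for a few special distributions, for which a copy of $-X$ is optimal.

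We determine the least variance for every distribution on the real line, up to a factor of $52$, in terms of the argument of its characteristic function. For a sum of $n$ i.i.d.\ random variables with finite third moment and third cumulant $\kappa\neq0$, it is asymptotic to $c|n\kappa|^{2/3}$, where $c$ is the infimum of the variances of probability densities fixed by the Airy transform. If moreover the summands and symmetrizers are integer-valued, the least Shannon entropy is $\frac13\log n+O(1)$. Finally, for a sum of a fixed number $r$ of independent geometric random variables with parameter $p\to0$, the least Shannon entropy of an integer-valued symmetrizer is $\log(1/p)+O(1)$ if $r$ is odd and $2\log\log(1/p)+O(1)$ if $r$ is even.
\end{abstract}

\maketitle

\section{Introduction}

Any random variable can be made symmetric by adding independent noise, and it is natural to ask how small the noise can be. We call $Y$ a \textit{symmetrizer} of $X$ if $X$ and $Y$ are independent and $X+Y$ has the same law as $-(X+Y)$. The \textit{variance cost} of $X$ is
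$$
\cV(X)=\inf\{\Var(Y): Y \text{ is a symmetrizer of } X\}\in[0,\infty].
$$
For integer-valued $X$, the \textit{entropic cost} $\cH_\alpha(X)$ is the infimum of the R\'enyi entropy $H_\alpha(Y)$ over integer-valued symmetrizers. An independent copy of $-X$ shows that $\cV(X)\le\Var(X)$ and $\cH_\alpha(X)\le H_\alpha(X)$. When equality holds, $X$ is said to be \textit{symmetrization resistant}.

The problem goes back to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV99}, who showed that $\cV(X)=\Var(X)$ for asymmetric Bernoulli distributions. Pal \cite{Pal08} found a second proof by stochastic calculus, and Chakraborty \cite{Cha25} considered free and Boolean versions. Madiman and Pollard \cite{MP26, Pol23} proposed the variance and Shannon entropy costs as general measures of asymmetry and proved entropic resistance in the Bernoulli case. Li \cite{Li26} then proved resistance of exponential distributions, and of geometric distributions among integer-valued symmetrizers, for variance and for all R\'enyi entropies of positive order.

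Much less is known about the size of the cost when a copy of $-X$ is not optimal. The closest general result that we know is \cite[Theorem 3.5]{MP26}, which adapts Pal's method to give $\cV(X)\ge\E[(X-\E X)|X-\E X|]$ for nonnegative $X$ of finite variance. For a sum of $n$ independent standard exponentials this lower bound has order $\sqrt n$, whereas the trivial upper bound is $n$.

Our first result determines the variance cost of every distribution up to a universal factor. Let $\varphi_X$ be the characteristic function of $X$. A \textit{phase} of $X$ on $[-T,T]$ is an odd real function $\theta\in C^2[-T,T]$ such that $\varphi_X(t)e^{-i\theta(t)}$ is real for $|t|\le T$. Put
$$
J_T(\theta)=\frac2\pi\int_0^\infty\left|\int_0^T\Big(1-\frac tT\Big)\theta''(t)\sin(tx)\,dt\right|dx
$$
and
$$
\Lambda(X)=\inf\left\{\frac{4\pi^2}{T^2}+2J_T(\theta):\ T>0,\ \theta\text{ is a phase of $X$ on }[-T,T]\right\},
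$$
with $\inf\emptyset=\infty$. Unless $\varphi_X$ vanishes on an interval, continuity shows that there is at most one phase for each $T$. The infimum is then over the single parameter $T$.

\begin{thm}[Variance cost]\label{thm:general}
For every real-valued random variable $X$,
$$
\frac1{52}\Lambda(X)\le\cV(X)\le\Lambda(X).
$$
If $X$ is integer-valued, allowing only integer-valued symmetrizers increases $\cV(X)$ by at most $1$.
\end{thm}

No moment assumption is made, so the theorem also decides which distributions have a symmetrizer of finite variance. Because of the constant factor, it does not characterize exact resistance. Write $\asymp$ for equality up to absolute constant factors. As applications, we obtain
\begin{align}
\cV(a_1E_1+\dots+a_nE_n)&\asymp(a_1^3+\dots+a_n^3)^{2/3},\label{eq:exp-sum}\\
\cV(\mathrm{Bin}(n,p))&\asymp\min\big\{npq,\ 1+(npq|p-q|)^{2/3}\big\}.\label{eq:binomial}
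\end{align}
Here the $E_i$ are independent standard exponentials, $a_i>0$, $q=1-p$ and $p\ne1/2$. It was noted in \cite[Remark 2.15]{MP26}, on the evidence of \cite{KMSVV99,Pol23}, that binomial distributions appear not to be resistant in general. Formula \eqref{eq:binomial} gives the order of their cost uniformly in both parameters.

For sums of many small terms the constant factor can be removed. For odd $k\ge3$, define
\begin{equation}\label{eq:ck}
c_k=\inf\big\{\Var(Y):\ \varphi_Y(t)e^{it^k/k!}\in\R\ \text{ for all }t\in\R\big\}.
\end{equation}
We will see that $0<c_k<\infty$, and that $c_3$ is the infimum of the variances of probability densities satisfying
\begin{equation}\label{eq:airy}
f(x)=\int_\R\Ai(x+y)f(y)\,dy,
\end{equation}
where $\Ai$ is the Airy function. We show that $0.5<c_3<4.1$, but we do not know a closed form.

Say that $X$ has \textit{asymmetry order} $k$, where $k\ge3$ is odd, if $\E|X|^k<\infty$ and the cumulants of $X$ satisfy $\kappa_k\neq0$ and $\kappa_j=0$ for all odd $j$ with $3\le j<k$. Such a $k$ exists whenever $X$ is not symmetric about its mean and $\E e^{c|X|}<\infty$ for some $c>0$. We denote by $S_n$ the sum of $n$ independent copies of $X$.

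\begin{thm}[Two-thirds law]\label{thm:sums}
The following statements hold.
\begin{enumerate}
\item Let $3\le\gamma\le5$. Let $S$ be the sum of independent centered random variables $X_1,\dots,X_n$ with finite moments of order $\gamma$. Then, with an absolute constant $C$,
$$
\Big|\cV(S)-c_3|\E S^3|^{2/3}\Big|\le C\Big(\sum_{i=1}^n\E|X_i|^\gamma\Big)^{2/\gamma}.
$$
\item If $X$ has finite variance, then $\cV(S_n)=o(n)$. If $X$ has asymmetry order $k$, then
$$
\cV(S_n)=(c_k+o(1))\,|n\kappa_k|^{2/k}.
$$
\end{enumerate}
\end{thm}

Thus no nondegenerate law of finite variance has variance resistant convolution powers of arbitrarily high order. For a sum of $n$ standard exponentials the cost is $c_3(2n)^{2/3}+O(n^{2/5})$. The same scale governs concentration and entropy.

\begin{thm}[Concentration and entropic cost]\label{thm:entropy}
Let $X$ have asymmetry order $k$.
\begin{enumerate}
\item There is a constant $C$, depending only on the law of $X$, such that every symmetrizer $Y$ of $S_n$ satisfies
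$$
\P(x\le Y\le x+1)\le Cn^{-1/k}\quad\text{for all }x\in\R.
$$
\item If $X$ is integer-valued, then for each fixed $\alpha\in(1/3,\infty]$,
$$
\cH_\alpha(S_n)=\frac1k\log n+O(1)\quad\text{as }n\to\infty.
$$
If all moments of $X$ are finite, this holds for each $\alpha\in(0,\infty]$.
\end{enumerate}
\end{thm}

Since $H_1(S_n)=\frac12\log n+O(1)$, symmetrization takes asymptotically two thirds of the entropy of the sum when $k=3$. This might suggest that the entropic cost is always close to $\frac12\log(1+\cV)$. Our last result shows that this fails already for two geometric summands. The law $\mathrm{Geom}(p)$ gives mass $pq^j$ to each integer $j\ge0$.

\begin{thm}[Parity law]\label{thm:parity}
Fix $r\ge1$, and let $X$ be the sum of $r$ independent $\mathrm{Geom}(p)$ random variables. As $p\to0$,
$$
\cH_1(X)=
\begin{cases}
\log(1/p)+O(1)&\text{if $r$ is odd},\\
2\log\log(1/p)+O(1)&\text{if $r$ is even}.
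\end{cases}
$$
\end{thm}

The case $r=1$ is contained in \cite{Li26}. Adding a second geometric summand therefore makes the required entropy exponentially smaller.

The proofs start from the fact that $Y$ symmetrizes $X$ exactly when $\varphi_X\varphi_Y$ is real. We cancel the phase of $X$ at low frequencies with an infinitely divisible random variable, and we erase the high frequencies with a random variable whose characteristic function has compact support. For the latter we use Bohman's kernel \cite{Boh60}. That a symmetric summand can conceal asymmetry was observed by Burdick \cite{Bur72}. A quantitative form of Wiener's local inversion argument (see \cite{Kat04}) shows that no symmetrizer does much better than this construction. The entropic lower bounds come from writing the law of a symmetrizer as a transform of its own reflection. The construction in Theorem \ref{thm:parity} rests on the inversion formula of \cite{Li26}, applied twice.

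\section{General symmetrization}

For a finite complex measure $\mu$ on $\R$, we write $\hat\mu(t)=\int e^{itx}\mu(dx)$ and denote its total variation by $\|\mu\|$. Integrable functions and summable sequences are regarded as measures. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{defn}[Local Wiener algebra]
For $T>0$ and a function $h$ on $[-T,T]$, set
$$
\|h\|_T=\inf\{\|\mu\|:\ \hat\mu=h\text{ on }[-T,T]\}.
$$
We denote by $\cB_T$ the space of functions with $\|h\|_T<\infty$. Norms are always taken in the variable $t$.
\end{defn}

\begin{rmk}
The space $\cB_T$ is the quotient of the measure algebra by a closed ideal, so it is a commutative Banach algebra with unit. We have $\sup|h|\le\|h\|_T$ and $\|\bar h\|_T=\|h\|_T$. In particular, taking real or imaginary parts does not increase the norm. By the geometric series, $\|1-h\|_T\le1/2$ implies $\|1/h\|_T\le2$.
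\end{rmk}

The following estimates are classical in nature. We include the proof for the sake of the constants.

\begin{lem}\label{lem:norms}
If $h\in C^1[-T,T]$ is real and odd, then $\|h\|_T\le T\max|h'|$. Moreover, $\||t|\|_T\le T$, and for $x\in\R$ and integers $m\ge0$,
\begin{equation}\label{eq:taylor}
\Big\|e^{itx}-\sum_{j=0}^{m-1}\frac{(itx)^j}{j!}\Big\|_T\le\frac{(T|x|)^m}{m!}.
\end{equation}
\end{lem}

\begin{proof}
Extend $h$ to an odd Lipschitz function on $\R$ by $h(t+2T)=-h(t)$. Its Fourier series has the form $\sum b_j\sin(j\pi t/(2T))$, where $j$ runs over the positive odd integers. Parseval's identity for $h'$ gives $\sum j^2b_j^2\le 8\pi^{-2}T^2\max|h'|^2$. Since $\sum j^{-2}=\pi^2/8$, the Cauchy--Schwarz inequality gives $\sum|b_j|\le T\max|h'|$.

The second assertion follows from the expansion
$$
|t|=\frac T2-\frac{4T}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi t/T)}{j^2},\qquad|t|\le T.
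$$
Finally, $\|t\|_T\le T$ by the first assertion. Hence $x\mapsto e^{itx}$ is a smooth $\cB_T$-valued function whose $m$-th derivative $(it)^me^{itx}$ has norm at most $T^m$. Taylor's formula gives \eqref{eq:taylor}.
\end{proof}

Since $x\mapsto e^{itx}$ is continuous into $\cB_T$, the expectations below are Bochner integrals, and norms may be taken inside them.

\begin{prop}[Prescribing the phase]\label{prop:construct}
Let $\theta\in C^2[-T,T]$ be real and odd, and let $\|\theta''\|_T<v<\infty$. There is a random variable $U$ with phase $\theta$ on $[-T,T]$ such that
$$
\varphi_U(t)=0\quad\text{for }|t|\ge T,\qquad\Var(U)\le\frac{\pi^2}{T^2}+v.
$$
\end{prop}

\begin{proof}
Choose $\mu$ with $\|\mu\|\le v$ and $\hat\mu=\theta''$ on $[-T,T]$. As $\theta''$ is real and odd,
\begin{equation}\label{eq:sine}
\theta''(t)=-\int\sin(tx)\,(\im\mu)(dx),\qquad|t|\le T.
\end{equation}
Add the positive part of $\im\mu$ to the reflection of its negative part, and discard any mass at zero. We obtain a positive measure $\tau$ of mass at most $v$, and \eqref{eq:sine} remains true with $\tau$ in place of $\im\mu$. Integrating twice gives
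$$
\theta(t)=\theta'(0)t+\int\frac{\sin(tx)-tx}{x^2}\,\tau(dx),\qquad|t|\le T.
$$
By Kolmogorov's canonical representation \cite[Section 28]{Bil95},
$$
\exp\Big(i\theta'(0)t+\int\frac{e^{itx}-1-itx}{x^2}\,\tau(dx)\Big)
$$
is the characteristic function of an infinitely divisible random variable $I$ of variance $\tau(\R)$. Its phase on $[-T,T]$ is $\theta$.

Next let $u(t)=\sqrt{2/T}\cos(\pi t/T)$ for $|t|\le T/2$, and $u(t)=0$ otherwise. By Plancherel's theorem, $|\hat u|^2/(2\pi)$ is an even probability density with second moment $\int(u')^2=\pi^2/T^2$. Its characteristic function is $u*u$, which vanishes for $|t|\ge T$. Let $N_T$ have this density and be independent of $I$. Then $U=I+N_T$ has the required properties.
\end{proof}

\begin{prop}[Phase bound]\label{prop:phase}
If $\Var(Y)=\sigma^2<\infty$ and $T\sigma\le1$, then $\varphi_Y$ has no zero in $[-T,T]$, and $Y$ has a phase $\theta$ there with $\|\theta''\|_T\le6\sigma^2$.
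\end{prop}

\begin{proof}
A translation changes the phase by a linear function, so we may assume $\E Y=0$. For $\varphi=\varphi_Y$ we then have
$$
\varphi-1=\E(e^{itY}-1-itY),\quad\varphi'=i\,\E\, Y(e^{itY}-1),\quad\varphi''=-\E\, Y^2e^{itY}.
$$
By \eqref{eq:taylor},
\begin{equation}\label{eq:phi-norms}
\|\varphi-1\|_T\le\tfrac12T^2\sigma^2,\qquad\|\varphi'\|_T\le T\sigma^2,\qquad\|\varphi''\|_T\le\sigma^2.
\end{equation}
Thus $|\varphi-1|\le1/2$ on $[-T,T]$ and $\|1/\varphi\|_T\le2$. With the principal logarithm, $\theta=\im\log\varphi$ is a phase of $Y$, and
$$
\|\theta''\|_T\le\|\varphi''/\varphi\|_T+\|\varphi'/\varphi\|_T^2\le2\sigma^2+4T^2\sigma^4\le6\sigma^2.
$$
This proves the proposition.
\end{proof}

\begin{lem}[Sampling]\label{lem:sampling}
Let $Y$ be a symmetrizer of an integer-valued random variable $X$, and suppose that $\varphi_Y(t)=0$ for $|t|\ge\pi$. Then $X$ has an integer-valued symmetrizer $Y^\circ$ such that $\E(Y^\circ-x)^{2m}=\E(Y-x)^{2m}$ for all $x\in\R$ and integers $m\ge1$.
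\end{lem}

\begin{proof}
By Fourier inversion, $Y$ has a continuous density $f$. Let $\Phi$ be the continuous $2\pi$-periodic function that equals $\varphi_Y$ on $[-\pi,\pi]$. Its Fourier coefficients are the nonnegative numbers $f(j)$, $j\in\Z$. By Fej\'er's theorem they sum to $\Phi(0)=1$. Hence $\Phi$ is the characteristic function of an integer-valued random variable $Y^\circ$. The function $\varphi_X\Phi$ is $2\pi$-periodic and real on $[-\pi,\pi]$, so $Y^\circ$ is a symmetrizer. Even moments, finite or not, are determined by the characteristic function near zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\theta$ be a phase of $X$ on $[-T,T]$. If $U$ is given by Proposition \ref{prop:construct}, then $\varphi_X\overline{\varphi_U}$ is real on $[-T,T]$ and zero elsewhere. So $-U$ is a symmetrizer, and
\begin{equation}\label{eq:upper}
\cV(X)\le\frac{\pi^2}{T^2}+\|\theta''\|_T.
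\end{equation}
Conversely, let $s>0$ satisfy $\cV(X)<s^2$, and take a symmetrizer $Y$ with $\Var(Y)<s^2$. On $[-1/s,1/s]$, the function $\varphi_Y$ has no zero and $\varphi_X\varphi_Y$ is real. The negative of the phase of $Y$ is therefore a phase $\theta$ of $X$ on this interval, and Proposition \ref{prop:phase} gives
\begin{equation}\label{eq:lower}
\|\theta''\|_{1/s}\le6s^2.
\end{equation}

We now compare these norms with $J_T$. For a phase $\theta$ on $[-T,T]$, extend $h(t)=(1-|t|/T)\theta''(t)$ by zero to a continuous function on $\R$. Then $J_T(\theta)$ is the $L^1$ norm of the inverse Fourier transform of $h$. If $\hat\mu=\theta''$ on $[-T,T]$, this inverse transform is the convolution of $\mu$ with the Fej\'er probability density. Hence $J_T(\theta)\le\|\theta''\|_T$. In the other direction, Fourier inversion gives $\|h\|_{T/2}\le J_T(\theta)$, and Lemma \ref{lem:norms} gives $\|(1-|t|/T)^{-1}\|_{T/2}\le2$. Thus
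$$
\tfrac12\|\theta''\|_{T/2}\le J_T(\theta)\le\|\theta''\|_T.
$$
The first inequality and \eqref{eq:upper} on $[-T/2,T/2]$ yield $\cV(X)\le\Lambda(X)$. The second and \eqref{eq:lower} yield $\Lambda(X)\le(4\pi^2+12)s^2\le52s^2$ whenever $s^2>\cV(X)$.

For the last assertion, let $Y$ be any symmetrizer and apply Lemma \ref{lem:sampling} to $Y+N_\pi$, where $N_\pi$ is an independent random variable as in the proof of Proposition \ref{prop:construct}. Its variance is $1$.
\end{proof}

In the next two corollaries $\varphi_X$ has no zero. The phase is then unique, so \eqref{eq:upper} and \eqref{eq:lower} concern the same function.

\begin{coro}\label{cor:id}
Let $X$ be infinitely divisible with finite variance and with L\'evy measure $\nu$ concentrated on $(0,\infty)$. Then
$$
\cV(X)\asymp\inf_{s>0}\Big\{s^2+\int x^2\min(1,x/s)\,\nu(dx)\Big\}.
$$
In particular, \eqref{eq:exp-sum} holds. Also, $\cV(X)\asymp\min(\lambda,\lambda^{2/3})$ if $X$ is Poisson with mean $\lambda$, or gamma with shape $\lambda$ and scale $1$.
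\end{coro}

\begin{proof}
We have $\theta''(t)=-\int x^2\sin(tx)\,\nu(dx)$ and $\|\sin(tx)\|_{1/s}\le\min(1,x/s)$. So \eqref{eq:upper} gives the upper bound. For the lower bound, put
$$
\psi(x)=\int_0^1(1-y)\frac{\sin(xy)}y\,dy.
$$
Since $\psi'(x)=(1-\cos x)/x^2$, we have $|\psi|\le\pi/2$ and $\psi(x)\ge c\min(1,x)$ for $x\ge0$. Suppose $\hat\mu=\theta''$ on $[-T,T]$. Integrate \eqref{eq:sine} against $(1-t/T)\,dt/t$ over $(\delta,T)$ and let $\delta\to0$. The truncated integrals defining $\psi$ are uniformly bounded, so
$$
\int\psi(Tx)x^2\,\nu(dx)=\int\psi(Tx)\,(\im\mu)(dx)\le\frac\pi2\|\mu\|.
$$
With \eqref{eq:lower}, this gives $\int x^2\min(1,x/s)\,\nu(dx)\le Cs^2$ for every $s^2>\cV(X)$, as required.

An exponential law of mean $a$ has L\'evy density $e^{-x/a}/x$, and its contribution to the integral is of order $a^2\min(1,a/s)$. Put $s_0=(\sum a_i^3)^{1/3}$. The sum $\sum a_i^2\min(1,a_i/s)$ is nonincreasing in $s$ and equals $s_0^2$ at $s=s_0$. This proves \eqref{eq:exp-sum}. In the Poisson and gamma cases the integral is of order $\lambda\min(1,1/s)$.
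\end{proof}

\begin{coro}
Estimate \eqref{eq:binomial} holds for all $n\ge1$ and $p\in(0,1)\setminus\{1/2\}$.
\end{coro}

\begin{proof}
Let $X\sim\mathrm{Bin}(n,p)$. By reflection we may assume $\delta=q-p>0$. Put $\kappa=npq\delta$ and $D(t)=p^2+q^2+2pq\cos t$. The phase satisfies
$$
\theta'(t)=\frac n2\Big(1-\frac\delta{D(t)}\Big),\qquad\theta''(t)=-\frac{\kappa\sin t}{D(t)^2}.
$$
On $[-1,1]$ we have $D\ge1/2$ and hence $|\theta'''|\le C\kappa$. Lemma \ref{lem:norms} and \eqref{eq:upper}, with $T=\min(1,\kappa^{-1/3})$, give $\cV(X)\le C(1+\kappa^{2/3})$. Also $\cV(X)\le npq$.

Now let $s^2>\cV(X)$, so that $|\theta''|\le6s^2$ on $[0,1/s]$. If $s\ge1/\pi$, evaluation at $t=1/(2s)\le\pi/2$ gives $\kappa/(\pi s)\le6s^2$, and therefore $s^2\ge c(1+\kappa^{2/3})$. If $s<1/\pi$, then
$$
6\pi s^2\ge\theta'(0)-\theta'(\pi)=2npq/\delta\ge2npq.
$$
In both cases we obtain the desired lower bound.
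\end{proof}

\section{Symmetrization of sums}

We begin with the constants defined in \eqref{eq:ck}.

\begin{prop}\label{prop:ck}
We have $0<c_k<\infty$ for every odd $k\ge3$, and $0.5<c_3<4.1$. The laws admissible in \eqref{eq:ck} for $k=3$ are exactly those with a density satisfying \eqref{eq:airy}.
\end{prop}

\begin{proof}
Proposition \ref{prop:construct} with $\theta(t)=-t^k/k!$ gives
$$
c_k\le\frac{\pi^2}{T^2}+\frac{T^{k-2}}{(k-2)!}.
$$
For $k=3$ and $T=2.7$, this is less than $4.1$. Suppose that $Y$ is admissible and has finite variance. Differentiating $\im(\varphi_Y(t)e^{it^k/k!})=0$ at zero gives $\E Y=0$. Hence
$$
|\sin(t^k/k!)|=\big|\im\big((1-\varphi_Y(t))e^{it^k/k!}\big)\big|\le\tfrac12t^2\Var(Y).
$$
Taking $t^k=k!$, we get $c_k\ge2(k!)^{-2/k}\sin1$. This exceeds $0.5$ for $k=3$.

For $k=3$, admissibility means $\varphi_Y(t)=e^{-it^3/3}\varphi_Y(-t)$. The Airy function is bounded and continuous, and its Fourier transform as a tempered distribution is $e^{-it^3/3}$. By Fubini's theorem, $e^{-it^3/3}\varphi_Y(-t)$ is the transform of $x\mapsto\E\,\Ai(x+Y)$. So $Y$ is admissible exactly when this function is its density.
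\end{proof}

\begin{prop}[Comparison of phases]\label{prop:compare}
Suppose that $\varphi_X$ has no zero in $[-T,T]$ and that $X$ has phase $\theta$ there. Let $P(t)=mt+at^k/k!$, where $m,a\in\R$ and $k\ge3$ is odd. Then
$$
\big|\cV(X)-c_k|a|^{2/k}\big|\le\frac{\pi^2}{T^2}+\|\theta''-P''\|_T.
$$
\end{prop}

\begin{proof}
By translation and scaling, $c_k|a|^{2/k}$ is the infimum of $\Var(Y)$ over all $Y$ for which $\varphi_Ye^{iP}$ is real. We may assume that $\|\theta''-P''\|_T<\infty$. Let $U$ be given by Proposition \ref{prop:construct} for the function $\theta-P$, independently of all other variables.

If $\varphi_Ye^{iP}$ is real, then $\varphi_X\varphi_Y\overline{\varphi_U}$ is real on $[-T,T]$ and zero elsewhere. So $Y-U$ is a symmetrizer of $X$. Conversely, if $Y$ is a symmetrizer of $X$, then $\varphi_Ye^{i\theta}$ is real on $[-T,T]$. So $\varphi_{Y+U}e^{iP}$ is real on the whole line. Each operation increases the variance by $\Var(U)$, which proves the claim.
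\end{proof}

The next lemma compares the phase of a small summand with the imaginary part of its characteristic function.

\begin{lem}\label{lem:summand}
Let $X$ be centered with variance $\sigma^2$, and let $T\sigma\le1$. Put $M=\E[X^2\min(1,T|X|)]$. The phase of $X$ on $[-T,T]$ satisfies
$$
\big\|\theta''+\E[X^2\sin(tX)]\big\|_T\le CT^2\sigma^2M,\qquad\|\theta''\|_T\le CM,
$$
with an absolute constant $C$.
\end{lem}

\begin{proof}
By scaling we may take $T=1$. Write $\varphi_X=a+ib$ with $a,b$ real. Then
$$
b=\E[\sin(tX)-tX],\quad b'=\E[X(\cos(tX)-1)],\quad b''=-\E[X^2\sin(tX)].
$$
Applying \eqref{eq:taylor} with two consecutive values of $m$ in each case, we see that $b$, $b'$ and $b''$ have norm at most $M$. Put $\rho=|\varphi_X|^{-2}$. By \eqref{eq:phi-norms}, the functions $a$ and $\rho$ have bounded norms, while $\rho a-1$, $a'$, $a''$ and $aa'+bb'$ have norm at most $C\sigma^2$. Differentiating $\theta'=\rho(ab'-a'b)$ gives
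$$
\theta''-b''=(\rho a-1)b''-\rho a''b-2\rho^2(ab'-a'b)(aa'+bb').
$$
Each term on the right has norm at most $C\sigma^2M$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sums}]
\textbf{Part (1).} By homogeneity we may assume that the numbers $\beta_i=\E|X_i|^\gamma$ sum to $1$. Then $\Var(X_i)\le1$, so Proposition \ref{prop:phase} and Lemma \ref{lem:summand} apply with $T=1$. Let $\theta_i$ be the phase of $X_i$. Since $3\le\gamma\le5$ and $\beta_i\le1$,
$$
\big\|\theta_i''+\E[X_i^2\sin(tX_i)]\big\|_T\le C\,\E X_i^2\,\E|X_i|^3\le C\beta_i^{5/\gamma}\le C\beta_i.
$$
Also, by \eqref{eq:taylor},
$$
\big\|\E[X_i^2\sin(tX_i)]-t\,\E X_i^3\big\|_T\le\E\min(2|X_i|^3,|X_i|^5)\le2\beta_i.
$$
The function $\varphi_S$ has no zero in $[-1,1]$, the phase of $S$ is $\theta=\sum\theta_i$, and $\E S^3=\sum\E X_i^3$. Hence $\|\theta''+t\,\E S^3\|_T\le C$. Proposition \ref{prop:compare} with $P(t)=-t^3\E S^3/6$ completes the proof.

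\textbf{Part (2).} We may assume $\E X=0$. Let $\theta$ be the phase of $X$ near zero, so that $n\theta$ is the phase of $S_n$. Fix $\varepsilon>0$ and take $T=1/(\varepsilon\sqrt n)$. For large $n$, Lemma \ref{lem:summand} and \eqref{eq:upper} give
$$
\cV(S_n)/n\le\pi^2\varepsilon^2+C\,\E[X^2\min(1,T|X|)].
$$
The expectation tends to zero by dominated convergence. As $\varepsilon$ is arbitrary, $\cV(S_n)=o(n)$.

Now suppose that $X$ has asymmetry order $k$. Then $\theta$ is $C^k$ near zero, and $\theta^{(j)}(0)=\im(i^j\kappa_j)$ for $1\le j\le k$. Its Taylor polynomial of degree $k$ is therefore $P(t)=(-1)^{(k-1)/2}\kappa_kt^k/k!$, and $(\theta-P)'''(t)=o(|t|^{k-3})$. Take $T=1/(\varepsilon n^{1/k})$. Lemma \ref{lem:norms} gives
$$
n\|\theta''-P''\|_T=o(nT^{k-2})=o(n^{2/k}).
$$
By Proposition \ref{prop:compare},
$$
\big|\cV(S_n)-c_k|n\kappa_k|^{2/k}\big|\le(\pi^2\varepsilon^2+o(1))\,n^{2/k}.
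$$
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{Entropic symmetrization of sums}

\begin{defn}[R\'enyi entropy]
If $Y$ has probability mass function $g$ on $\Z$, we put
$$
H_\alpha(Y)=H_\alpha(g)=\frac1{1-\alpha}\log\sum_jg(j)^\alpha,\qquad\alpha\in(0,1)\cup(1,\infty).
$$
The remaining orders are $H_1(g)=-\sum g\log g$ and $H_\infty(g)=-\log\max g$. Recall that $H_\alpha$ is nonincreasing in $\alpha$.
\end{defn}

\begin{lem}\label{lem:moment}
Let $Y$ be integer-valued, and suppose that $\E(Y-x)^{2m}\le ML^{2m}$ for some $x\in\R$, $L\ge1$ and integer $m\ge1$. For every $\alpha>1/(2m+1)$,
$$
H_\alpha(Y)\le\log L+C(\alpha,m,M).
$$
\end{lem}

\begin{proof}
It suffices to treat $\alpha<1$. Put $w(j)=1+|(j-x)/L|^{2m}$. Since $2m\alpha/(1-\alpha)>1$, H\"older's inequality gives
$$
\sum g^\alpha\le\Big(\sum gw\Big)^\alpha\Big(\sum w^{-\alpha/(1-\alpha)}\Big)^{1-\alpha}\le CL^{1-\alpha}.
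$$
Taking logarithms proves the lemma.
\end{proof}

We will use the Fej\'er function
$$
F(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|t|)e^{itx}\,dt,
$$
which is nonnegative and at least $1/2$ on $[-1,1]$. As in Esseen's concentration inequality \cite{Ess68}, it enters through the identity
\begin{equation}\label{eq:fejer}
\int F(T(y-x))\,\mu(dy)=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)\hat\mu(t)e^{-itx}\,dt.
\end{equation}
We also need van der Corput's lemma \cite[Chapter VIII]{Ste93}: if $k\ge2$ and a real $C^k$ function $\psi$ satisfies $|\psi^{(k)}|\ge\lambda$ on $[a,b]$, then $|\int_a^be^{i\psi}|\le C_k\lambda^{-1/k}$.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Fix $T\in(0,1]$ such that, on $[-T,T]$, the function $\varphi_X$ has no zero and the phase of $X$ satisfies $|\theta^{(k)}|\ge|\kappa_k|/2$.

\textbf{Part (1).} If $Y$ is a symmetrizer of $S_n$, then $\varphi_Ye^{in\theta}$ is real on $[-T,T]$. Equivalently,
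$$
\varphi_Y(t)=e^{-2in\theta(t)}\varphi_Y(-t),\qquad|t|\le T.
$$
Substituting this into \eqref{eq:fejer}, we get
$$
\E F(T(Y-x))=\frac1T\,\E\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{-i(2n\theta(t)+t(x+Y))}\,dt.
$$
The weight $1-|t|/T$ is an average of indicator functions of subintervals of $[-T,T]$. By van der Corput's lemma, the inner integral has modulus at most $C_k|n\kappa_k|^{-1/k}$, whatever the value of $x+Y$. Since $\P(x\le Y\le x+1)\le2\,\E F(T(Y-x))$, part (1) follows.

\textbf{Part (2).} Put $L=n^{1/k}$. By part (1), every integer-valued symmetrizer satisfies $H_\alpha(Y)\ge H_\infty(Y)\ge\log L-C$. Theorems \ref{thm:general} and \ref{thm:sums} provide an integer-valued symmetrizer of variance $O(L^2)$. Lemma \ref{lem:moment} with $m=1$ then gives the upper bound for $\alpha>1/3$.

Suppose now that all moments of $X$ are finite, so that $\theta$ is smooth. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For $n$ so large that $2/L\le T$, define
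$$
\eta_n(u)=n\chi(u)\big(\theta(u/L)-\kappa_1u/L\big).
$$
Since $\theta(t)-\kappa_1t$ vanishes to order $k$ at zero and $n=L^k$, each derivative of $\eta_n$ is bounded uniformly in $n$. As $\eta_n$ is real and odd, we can write $\eta_n(u)=\int\sin(ux)\zeta_n(x)\,dx$, where the $\zeta_n$ are real, odd and bounded in the Schwartz space.

Let $I_n$ be compound Poisson with L\'evy density $\zeta_n+|\zeta_n|$. Its phase is $\eta_n$, because $|\zeta_n|$ is even. Each of its cumulants, and hence each of its moments, is bounded in $n$. Let $N$ be an independent symmetric random variable whose characteristic function is smooth and supported in $[-1,1]$; a normalized convolution square of a smooth even bump will do. Then
$$
Y=-n\kappa_1-L(I_n+N)
$$
has phase $-n\theta$ on $[-1/L,1/L]$, and $\varphi_Y$ vanishes outside this interval. So $Y$ is a symmetrizer of $S_n$, and $\E(Y+n\kappa_1)^{2m}=O(L^{2m})$ for each $m$. Lemmas \ref{lem:sampling} and \ref{lem:moment} give the upper bound for every $\alpha>0$.
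\end{proof}

\section{Negative binomial symmetrization}

In this section $X$ is the sum of $r$ independent $\mathrm{Geom}(p)$ random variables. Constants may depend on $r$, and $p$ is small in terms of $r$. We write $\ell=\log(1/p)$ and $z=e^{it}$, so that $\varphi_X(t)=p^r(1-qz)^{-r}$.

\begin{prop}[Reflection formula]\label{prop:reflection}
Let $K(j)$, $j\in\Z$, be the coefficient of $z^j$ in the power series of $\big(\frac{z-q}{1-qz}\big)^r$. The probability mass function of every integer-valued symmetrizer $Y$ of $X$ satisfies
\begin{equation}\label{eq:reflection}
f_Y(r-j)=(K*f_Y)(j),\qquad j\in\Z.
\end{equation}
We have $K(0)=(-q)^r$, $K(1)=r(-q)^{r-1}(1-q^2)$, $\sum K(j)=1$ and $\sum jK(j)=r(1+q)/p$. For $j\ge1$,
\begin{equation}\label{eq:K}
|K(j)|\le Cpe^{-pj/2},\qquad|K(j+1)-K(j)|\le Cp^2e^{-pj/2}.
\end{equation}
\end{prop}

\begin{proof}
The identity $\varphi_X(-t)\varphi_Y(-t)=\varphi_X(t)\varphi_Y(t)$ can be written as $z^r\varphi_Y(-t)=\hat K(t)\varphi_Y(t)$, which is \eqref{eq:reflection}. The two sums are the value and the derivative of the generating function at $z=1$. From
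$$
\frac{z-q}{1-qz}=-q+\frac{(1-q^2)z}{1-qz}
$$
we obtain $K(0)=(-q)^r$ and, for $j\ge1$,
$$
K(j)=\sum_{m=1}^r\binom rm(-q)^{r-m}(1-q^2)^m\binom{j-1}{m-1}q^{j-m}.
$$
The estimates \eqref{eq:K} follow from $1-q^2\le2p$, $q^j\le e^{-pj}$ and the identity
$$
q\binom j{m-1}-\binom{j-1}{m-1}=q\binom{j-1}{m-2}-p\binom{j-1}{m-1},
$$
since powers of $pj$ are bounded by a constant times $e^{pj/2}$.
\end{proof}

For even $r$, the next proposition shows that a symmetrizer must be spread out if it is close to being symmetric about $r/2$.

\begin{prop}\label{prop:energy}
Let $r$ be even, and let $Y$ be an integer-valued symmetrizer of $X$. Put
$$
g(j)=f_Y(j+r/2),\qquad d(j)=g(j)-g(-j),\qquad\varepsilon=\sum_jd(j)_+.
$$
Then $0<\varepsilon\le1$, $\max|d|\le Cp$ and $\sum_jg(j)^2\le C(\varepsilon+p)^2$.
\end{prop}

\begin{proof}
By \eqref{eq:reflection}, $g(-j)=(K*g)(j)$. Hence $d=R*g$ with $R=\delta_0-K$. Since $R(0)=1-q^r\le rp$, estimate \eqref{eq:K} gives $\max|R|\le Cp$, and so $\max|d|\le Cp$. As $d$ is odd and $d_+\le g$, we have $\sum|d|=2\varepsilon\le2$.

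\textbf{Step 1: mass of an interval.} Put $\Gamma(j)=\sum_{i\le j}R(i)$. This is zero for $j<0$ and equals $\sum_{i>j}K(i)$ for $j\ge0$. Thus $|\Gamma(j)|\le Ce^{-pj/2}$ for $j\ge0$, and $\hat\Gamma(0)=r(1+q)/p$. By \eqref{eq:taylor},
$$
\|\hat\Gamma-\hat\Gamma(0)\|_T\le T\sum_jj|\Gamma(j)|\le CT/p^2.
$$
Choose $T=cp$, with $c\le1$ so small that the right side is at most $\hat\Gamma(0)/2$. Then $\|1/\hat\Gamma\|_T\le2/\hat\Gamma(0)\le p$. So there is a measure $\mu$ with $\|\mu\|\le2p$ and $\hat\mu\hat\Gamma=1$ on $[-T,T]$.

The summable sequence $G=\Gamma*g$ satisfies $G(j)=\sum_{i\le j}d(i)$, whence $|G|\le\varepsilon$. Since $\hat g=\hat\mu\hat G$ on $[-T,T]$, identity \eqref{eq:fejer} gives
$$
\sum_jg(j)F(T(j-x))=\int\sum_jG(j)F(T(j+y-x))\,\mu(dy).
$$
We have $\sum_jF(T(j+y))\le C/T$ uniformly in $y$, so the right side has modulus at most $C\varepsilon$. Therefore $g$ gives mass at most $C\varepsilon$ to each interval of length $1/p$. In particular $\varepsilon>0$, and
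\begin{equation}\label{eq:window}
\sum_{i\ge0}e^{-pi/2}g(j-i)\le C\varepsilon\quad\text{for all }j.
\end{equation}

\textbf{Step 2: the sum of squares.} Write $\nabla d(j)=d(j)-d(j-1)$. By \eqref{eq:K} and \eqref{eq:window},
$$
\nabla d(j)=R(0)g(j)+(R(1)-R(0))g(j-1)+O(p^2\varepsilon).
$$
Here $p\le R(0)\le rp$, and $R(1)=rq^{r-1}(1+q)p\ge rp$ for small $p$. Thus, with $M=Cp^2\varepsilon$,
\begin{equation}\label{eq:gradient}
\nabla d(j)\ge pg(j)-M\ge-M.
\end{equation}
For real numbers $x,y$ with $x-y\ge-M$, we have
$$
x|x|-y|y|\ge\tfrac12(x-y)_+^2-M(|x|+|y|).
$$
Indeed, the left side is at least $(x-y)^2/2$ if $x\ge y$, and its modulus is always at most $|x-y|(|x|+|y|)$. Take $x=d(j)$ and $y=d(j-1)$, and sum over $j$. The left side telescopes to zero, so
$$
\sum_j(\nabla d(j))_+^2\le8M\varepsilon\le Cp^2\varepsilon^2.
$$
Now multiply the first inequality in \eqref{eq:gradient} by $g(j)/p$, sum over $j$, and apply the Cauchy--Schwarz inequality. This gives
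$$
\sum g^2\le C\varepsilon\Big(\sum g^2\Big)^{1/2}+Cp\varepsilon,
$$
and therefore $\sum g^2\le C(\varepsilon+p)^2$.
\end{proof}

The matching construction puts almost all of its mass on a sparse arithmetic progression.

\begin{prop}\label{prop:comb}
Let $r=2$, $D=\lfloor1/(p\ell)\rfloor$ and $W=\ell/p$. Then $X$ has an integer-valued symmetrizer $Y$ with
$$
\P(Y-1\notin D\Z)\le C/\ell,\qquad\E(Y-1)^2\le CW^2.
$$
\end{prop}

\begin{proof}
For a sequence $v$, write $\Delta v(j)=v(j+1)-2v(j)+v(j-1)$ and
\begin{align*}
\mathcal Lv(j)&=p^{-2}\big(v(j+1)-2qv(j)+q^2v(j-1)\big)\\
&=v(j)+A\Delta v(j)+B\big(v(j+1)-v(j-1)\big),
\end{align*}
where $A=(1+q^2)/(2p^2)$ and $B=(1+q)/(2p)$. Up to a shift, $\mathcal L$ is the square of the geometric inversion operator of \cite{Li26}. For summable $v$, we have $z\varphi_X\widehat{\mathcal Lv}=\hat v$. Suppose that $v$ is also real and even, and that $\mathcal Lv$ is nonnegative and not identically zero. We then obtain a symmetrizer $Y$ by letting the law of $Y-1$ be proportional to $\mathcal Lv$.

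Let $w(j)=1/\cosh(j/W)$. Then $|w(j\pm1)-w(j)|\le Cw(j)/W$ and $|\Delta w|\le Cw/W^2$. Since $A\le p^{-2}$ and $B\le p^{-1}$, we get
$$
\mathcal Lw=w\,(1+O(1/\ell)),
$$
uniformly on $\Z$. Let $u$ be the even $D$-periodic sequence with $u(j)=j(D-j)/(2A)$ for $0\le j\le D$. It satisfies
$$
A\Delta u=D\mathbf1_{D\Z}-1,\qquad0\le u\le\ell^{-2},\qquad|u(j\pm1)-u(j)|\le p/\ell.
$$
The product rule
\begin{align*}
\Delta(wu)(j)&=w(j)\Delta u(j)+u(j)\Delta w(j)\\
&\quad+\sum_\pm\big(w(j\pm1)-w(j)\big)\big(u(j\pm1)-u(j)\big)
\end{align*}
gives $A\Delta(wu)=w\,(D\mathbf1_{D\Z}-1+O(\ell^{-2}))$. The other two terms of $\mathcal L(wu)$ are $O(w/\ell)$. Hence
$$
\mathcal L(wu)=w\,\big(D\mathbf1_{D\Z}-1+O(1/\ell)\big).
$$
Take $v=w\,(u+1+C_0/\ell)$, where $C_0$ is a sufficiently large absolute constant. For small $p$,
$$
Dw\mathbf1_{D\Z}\le\mathcal Lv\le Dw\mathbf1_{D\Z}+2C_0w/\ell.
$$
As $1\le D\le W$, both $w$ and $Dw\mathbf1_{D\Z}$ have total mass of order $W$ and second moment $O(W^3)$. Normalizing $\mathcal Lv$ proves the proposition.
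\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
\textbf{Case 1: $r$ odd.} Here $K(0)=-q^r$. By \eqref{eq:reflection} and \eqref{eq:K}, every integer-valued symmetrizer satisfies
$$
f_Y(r-j)+q^rf_Y(j)\le Cp.
$$
Hence $H_1(Y)\ge H_\infty(Y)\ge\ell-C$. A copy of $-X$ has variance at most $r/p^2$, so its entropy is at most $\ell+C$ by Lemma \ref{lem:moment}.

\textbf{Case 2: $r$ even, lower bound.} We use the notation of Proposition \ref{prop:energy}. Split $g$ into the nonnegative sequences $d_+$ and $g-d_+$, which have masses $\varepsilon$ and $1-\varepsilon$. By concavity of Shannon entropy and monotonicity in the order,
\begin{align*}
H_1(Y)&\ge\varepsilon H_\infty\Big(\frac{d_+}\varepsilon\Big)+(1-\varepsilon)H_2\Big(\frac{g-d_+}{1-\varepsilon}\Big)\\
&\ge\varepsilon\log\frac\varepsilon{Cp}+(1-\varepsilon)\log\frac{(1-\varepsilon)^2}{C(\varepsilon+p)^2}\\
&\ge\varepsilon\ell-2\log(\varepsilon+p)-C.
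\end{align*}
The terms with the factor $1-\varepsilon$ are omitted if $\varepsilon=1$. The last step uses the boundedness of $x\log x$ on $(0,1]$. Put $y=(\varepsilon+p)\ell$. Since $p\ell\le1$ and $y\ge2\log y$, we conclude that
$$
H_1(Y)\ge2\log\ell+y-2\log y-C\ge2\log\ell-C.
$$

\textbf{Case 3: $r$ even, upper bound.} Let $Y_1,\dots,Y_{r/2}$ be independent copies of the random variable in Proposition \ref{prop:comb}. Their sum is a symmetrizer of $X$. Write $Y_i-1=DQ_i+\rho_i$, with integers $Q_i$ and $0\le\rho_i<D$. Then
$$
H_1(\rho_i)\le\log2+\P(\rho_i\ne0)\log D\le C,\qquad\E Q_i^2\le C(W/D)^2\le C\ell^4.
$$
Lemma \ref{lem:moment} with $L=\ell^2$ now gives
$$
H_1\Big(\sum_iY_i\Big)\le H_1\Big(\sum_iQ_i\Big)+\sum_iH_1(\rho_i)\le2\log\ell+C.
$$
This completes the proof.
\end{proof}

\begin{rmk}
The continuous form of this phenomenon shows that Theorem \ref{thm:entropy}(2) has no direct analogue for differential entropy. Let $X$ be the sum of an even number $r$ of independent standard exponentials. Adding an independent Gaussian to a copy of $-X$ gives a symmetrizer with a positive continuous density $f_0$. Choose an even, compactly supported function $\psi$ of integral zero that is smooth away from the origin and equals $|x|^{r-1}$ near it. Then $(1+d/dx)^r\psi$ is the sum of $2(r-1)!\,\delta_0$ and a bounded function of compact support. For small $s>0$,
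$$
f_0+s\,(1+d/dx)^r\psi
$$
is therefore a probability measure with an atom and finite variance. Its convolution with the density $f_X$ of $X$ is the even function $f_X*f_0+s\psi$. Smoothing by centered Gaussians of variance tending to zero produces absolutely continuous symmetrizers whose differential Shannon entropies tend to $-\infty$.
\end{rmk}

\end{document}
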